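# The Exponent of the Convergence Time in Population Games with Aggregate Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arieli and Young (2016) showed that aggregate shocks bring better reply learning close to Nash equilibrium, in every generic weakly acyclic population game, within a time that does not grow with the population. The logarithm of their bound is cubic in $1/(\lambda\delta)$, where $\lambda$ is the response rate and $\delta$ is the interdependence index. We determine the true order. For fixed precision and small $\delta$, the logarithm of the worst-case convergence time is of order $(\lambda\delta)^{-1}\log(1/\delta)$. When better reply paths are long, it equals $MB(\lambda\delta)^{-1}\log(1/\delta)$ up to absolute constants, where $M$ is the number of strategies and $B$ is the path length. The upper bound needs less genericity than the earlier one, applies to populations of polynomial size, and controls play at every sufficiently late date as well as on average.

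KEYWORDS: Population games, weak acyclicity, aggregate shocks, convergence time, lower bounds.

## 1. OVERVIEW

A learning rule supports Nash equilibrium as a prediction only if it gets there in a reasonable time. In large populations, fast convergence has been established with the help of a potential function (Borowski and Marden (2015)), a Lyapunov function (Ellison, Fudenberg, and Imhof (2016)), or iterated $p$-dominance (Oyama, Sandholm, and Tercieux (2015)). For general games with many players there are exponential lower bounds (Hart and Mansour (2010), Babichenko (2014)).

Arieli and Young (2016), henceforth AY, treated the broad class of weakly acyclic games. In their model, each of $n$ player positions is filled by $N$ individuals who switch to better replies at random times. Aggregate shocks intermittently block all switches from one given strategy to another. Let $L_\varepsilon$ be the time after which the average deviation from equilibrium is at most $\varepsilon$ for all large $N$. Theorem 3 of AY states that

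$$
\log L_\varepsilon\le K\,\frac{nM^3}{(\lambda\delta)^2}\Big(B+\frac{nM^2}{\lambda\delta}+\log\frac1\varepsilon\Big). \tag{1}
$$

Here $M$ is the total number of strategies, $B$ bounds the length of the shortest better reply paths to equilibrium, $\lambda$ is the response rate, and $\delta$ is the interdependence index. Throughout, $K$ denotes an absolute constant whose value may change from line to line. AY suggested that some exponential dependence is unavoidable, but they gave no lower bound for this process. We know of no later work that sharpens the dependence of (1) on $M$, $B$, $\lambda$, or $\delta$.

We show that, for small fixed $\varepsilon$ and small $\delta$, the worst-case convergence time $L^*_\varepsilon$ satisfies

$$
\frac1{1024}\,\frac{MB}{\lambda\delta}\log\frac1\delta\;\le\;\log L^*_\varepsilon\;\le\;K\,\frac{M(B+M^4/\varepsilon)}{\lambda\delta}\log\frac1\delta . \tag{2}
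$$

Thus the cube in (1) is replaced by a first power and a logarithm, and neither can be removed. When $B\ge M^4/\varepsilon$, the two sides agree up to an absolute constant in all four structural parameters. The result covers $128\le B\le 2^{M/8}$; every weakly acyclic game has $B<2^M$.

Our upper bound, stated for all $\varepsilon$ in Theorem 2, strengthens (1) in three further ways. It bounds the expected deviation at each late date, and not only its time average. It holds as soon as $N$ exceeds an explicit polynomial. It also assumes a weaker form of genericity and no continuity of the revision protocol.

The proof of the upper bound keeps AY's plan: the shocks amplify a small payoff gain, steer the process to a nearly pure state, and then steer it along a better reply path. The amplification step is theirs. The main new idea is in the second step, where we keep track of a whole segment of reachable states. This lets us eliminate strategies one at a time using only gains proportional to $\delta$, whereas AY's construction uses gains proportional to $\delta^2$.

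The lower bound combines a subgame that cycles under every better reply dynamic with a combination lock that must be opened to stop the cycling. Long paths in the hypercube are a familiar source of slow learning; see Hart and Mansour (2010) and Anagnostides, Panageas, Patris, and Sandholm (2026). Ackermann, Goldberg, Mirrokni, Röglin, and Vöcking (2011) showed that random better replies can be exponentially slow even when short paths exist. In a population game, the additional task is to exclude shortcuts and resting points among the mixed states.

Sections 2 and 3 describe the model. Section 4 proves the lower bound. Section 5 states the upper bound and outlines its proof, and Section 6 concludes. The remaining proofs are in the appendices.

## 2. PRELIMINARIES

Let $G$ be a game with $n\ge2$ players and payoffs in $[0,1]$. Player $p$ has a finite strategy set $S^p$ with at least two elements. Put $S=\prod_pS^p$ and $M=\sum_p|S^p|$. A *better reply path* is a sequence of pure profiles in which each step is a strictly profitable change by one player. The game is *weakly acyclic* if such a path leads from every pure profile to a pure Nash equilibrium; the notion goes back to Young (1993). Its *path length* $B$ is the least number of steps that suffices from every profile.

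### 2.1. Population States and Links

A *state* is a point $x\in\chi=\prod_p\Delta(S^p)$, where $x^p_i$ is the *mass* of population $p$ on strategy $i$. A population is *mixed* if it uses at least two strategies. Write $u^p_i(x)$ for the expected payoff of $i$ against $x^{-p}$, and $u^p(x)=\sum_ix^p_iu^p_i(x)$. The *deviation* from equilibrium is

$$
d(x)=\max_{p,\;i\in S^p}\big[u^p_i(x)-u^p(x)\big].
$$

Let $\tilde d(x)$ be the same maximum taken over strategies in use.

A *link* $e=(p,i,j)$ is an ordered pair of distinct strategies of population $p$, with *source* $i$ and *destination* $j$. Its *gain* is $g_e(x)=u^p_j(x)-u^p_i(x)$. Let $v_e$ be the vector that moves a unit mass from $i$ to $j$. A link is *internal* at $x$ if both of its strategies are in use. Let $\sigma(x)$ be the largest gain of an internal link, or zero if there is none. Then $\tilde d(x)\le\sigma(x)$.

By multilinearity, for any links $e$ and $f$,

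$$
g_f(x+hv_e)=g_f(x)+h\,\partial_eg_f(x). \tag{3}
$$

The slope $\partial_eg_f(x)$ does not depend on the distributions of the populations to which $e$ and $f$ belong. It is zero if they belong to the same population.

We use the distance $|x-y|=\frac12\sum_{p,i}|x^p_i-y^p_i|$. In this distance, payoffs are 1-Lipschitz, $d$ and the gains are 2-Lipschitz, and the slopes are 4-Lipschitz. For a pure profile $s$, the distance $|x-s|$ is the total mass that is not playing $s$.

### 2.2. Two Notions of Genericity

DEFINITION 1 (AY): The game is *$\delta$-generic* if the following conditions hold.

- (G1) Each player's payoffs at any two distinct pure profiles differ by at least $\delta$.
- (G2) Suppose that $\tilde d(x)\le\delta$ and that some population other than $q$ is mixed at $x$. Then there is $p\ne q$ such that, for every link $e$ of $q$, some internal link $f$ of $p$ has $|\partial_eg_f(x)|\ge\delta$.

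The *interdependence index* is the supremum of all such $\delta$.

By Proposition 2 of AY, almost every game has a positive index. Our upper bound needs less.

DEFINITION 2: The game is *$\delta$-regular* if the following conditions hold.

- (R1) $|g_e(s)|\ge\delta$ for every link $e$ and every pure profile $s$.
- (R2) Suppose that $\sigma(x)\le\delta$ and that some population other than $q$ is mixed at $x$. Then, for every link $e$ of $q$, some internal link $f$ has $|\partial_eg_f(x)|\ge\delta$.

Every $\delta$-generic game is $\delta$-regular. The difference matters when $n$ is large, because (G1) forces $\delta\le1/(|S|-1)$. For example, let $n$ be even, give each player two actions, and pay each player the fraction of opponents that she matches. This game is $1/(n-1)$-regular, although its index is zero.

## 3. THE ADAPTIVE DYNAMIC

We use AY's process with aggregate shocks. Each link $e$ carries a variable $\alpha_e(t)\in\{0,1\}$, which is redrawn by a fair coin at the arrivals of a unit-rate Poisson process. The link is *open* when $\alpha_e=1$ and *closed* otherwise. Thus each link flips at rate $1/2$, independently of the others.

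Each population has $N$ members, who receive revision opportunities from independent unit-rate Poisson processes. At an opportunity in state $x$, a member of $p$ who plays $i$ switches along $e=(p,i,j)$ with probability $\alpha_e(t)\rho_e(x)$. The *protocol* $\rho_e(x)$ is a function of $u^p_i(x)$ and $u^p_j(x)$, and its sum over the links with a given source is at most one. It has *response rate* $\lambda\in(0,1]$ if

$$
\rho_e(x)=0\ \text{ when }g_e(x)\le0,\qquad \rho_e(x)\ge\lambda g_e(x)\ \text{ when }g_e(x)>0.
$$

The leading example is the protocol $\rho_e=\lambda[g_e]_+$ of Smith (1984). Let $X^N(t)$ be the state at time $t$. A *configuration* is a pair $(x,\alpha)$, and the configurations form a finite Markov chain.

DEFINITION 3: The *convergence time* $L_\varepsilon$ is the infimum of the numbers $L$ such that, for all sufficiently large $N$ and every initial configuration,

$$
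E\Big[\frac1t\int_0^td(X^N(t'))\,dt'\Big]\le\varepsilon\qquad\text{for all }t\ge L.
$$

The *pointwise convergence time* $T_\varepsilon$ is defined in the same way, with the requirement $E[d(X^N(t))]\le\varepsilon$.

## 4. SLOW CONVERGENCE UNDER AGGREGATE SHOCKS

THEOREM 1: *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $M$ and $B$ be integers with $128\le B\le2^{M/8}$, and let $\delta>0$ be sufficiently small in terms of $M$ and $B$. There is a weakly acyclic game with $M$ strategies, path length at most $B$, and interdependence index $\delta$ such that, under the Smith protocol with any $\lambda\in(0,1]$ and for every $\varepsilon\le\varepsilon_0$,*

$$
\min\{L_\varepsilon,T_\varepsilon\}\ge\exp\Big(\frac{MB}{1024\,\lambda\delta}\log\frac1\delta\Big).
$$

The argument runs as follows. Four players form an *oscillator*, which stays away from equilibrium until another player raises a *flag*. Raising the flag is the last of order $B$ steps. Almost every step has gain at most $\delta$, and must be taken by all but an $O(M\delta)$ fraction of a population before the next can begin. It therefore lasts for a time of order $(\lambda\delta)^{-1}\log(1/\delta)$. During the entire sequence, a *guard* population must remain on a strategy that has order $M$ profitable exits. The shocks must keep all these exits closed for nearly the whole period.

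### 4.1. The Oscillator

The oscillator is a relative of the cycling examples of Shapley (1964) and Jordan (1993). Its design, two pairs that alternately hold each other in place, is borrowed from the master–slave flip-flop of digital circuits.

Four players choose actions $a,a',b,b'\in\{-1,1\}$. The player who chooses $c$ receives $\frac12+\frac18c\,\psi_c$, where

$$
\psi_a=a'(1-bb')-\frac{b+b'}{10},\quad \psi_{a'}=a,\quad
\psi_b=b'(1-aa')+\frac{a+a'}{10},\quad \psi_{b'}=b. \tag{4}
$$

The same formulas apply in mixed states, with the letters denoting mean actions. Let $U$ be the set of states in which $aa'\ge\frac12$ or $bb'\ge\frac12$.

LEMMA 1: *The oscillator has no Nash equilibrium in $U$. Moreover, no profitable switch leads out of $U$, even if each payoff is perturbed by at most $1/160$ in a way that depends on other players.*

PROOF: The game and the set $U$ are invariant under $(a,a',b,b')\mapsto(b,b',-a,-a')$. We may therefore assume that $aa'\ge\frac12$ and $a,a'\ge\frac12$.

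Suppose that the state is an equilibrium. Then $a'=1$. If $\psi_a>0$, we obtain successively $a=1$, $b=1$, $b'=1$, and $\psi_a<0$, a contradiction. If $\psi_a\le0$, then $1-bb'\le(b+b')/10$, which forces $b,b'>0$. Hence $\psi_b,\psi_{b'}>0$, so $b=b'=1$. Then $\psi_a<0$ and $a=-1$, again a contradiction.

For the second claim, the inequality $aa'\ge\frac12$ can be broken only by a switch that lowers $a$ or $a'$. A switch that lowers $c$ is profitable only if $\psi_c<1/20$. This is impossible for $a'$. For $a$, it gives $\frac12(1-bb')<\frac1{20}+\frac15$. Hence $bb'>\frac12$, and this remains true after the switch. *Q.E.D.*

By compactness, the deviation of the oscillator on $U$ is at least some absolute constant $d_0>0$. Put $\varepsilon_0=d_0/4$.

### 4.2. The Lock

Choose $k\ge4$ with $2^{k+3}\le B<2^{k+4}$, and put $m=M-4k-11$. Since $B\le 2^{M/8}$, we have $m\ge M/2$.

The *lock players* are the guard, the flag, and $2k$ *rails* indexed by $\{1,\dots,k\}\times\{0,1\}$. Each has one strategy called *up*. The rails and the flag each have one *down* strategy, and the guard has $m$. The $m$ links from the guard's up strategy are its *exits*. Together with the oscillator, this makes $M$ strategies.

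Let $w_1,\dots,w_{2^k}$ be a Gray code, that is, a listing of $\{0,1\}^k$ in which successive words differ in one coordinate. For a word $w$, let $A(w)$ be the set of rails $\{(i,w(i)):i\le k\}$. Put $J=2^k+k+1$, and define sets of lock players as follows:

- $C_0=\emptyset$ and $C_1=\{\text{guard}\}$;
- $C_2,\dots,C_{k+1}$ are obtained by adding the members of $A(w_1)$ one at a time;
- $C_{k+j}=\{\text{guard}\}\cup A(w_j)$ for $j\le2^k$;
- $C_J=C_{J-1}\cup\{\text{flag}\}$.

For $1\le\ell\le J$, let $p_\ell$ be the single member of $C_\ell\setminus C_{\ell-1}$, and put $C^+_\ell=C_{\ell-1}\cup\{p_\ell\}$. Then

$$
C_{\ell'}\subseteq C_\ell^+\ \Longrightarrow\ \ell'\le\ell,
\qquad\text{and hence}\qquad p_{\ell+1}\notin C^+_\ell. \tag{5}
$$

Indeed, for $\ell\le k+1$ we have $C^+_\ell=C_\ell$, and the later sets are different from it and at least as large. For $k+1<\ell<J$, the set $C^+_\ell$ omits the flag, and it contains $A(w)$ only for the two words that define $C_{\ell-1}$ and $C_\ell$.

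*Key $\ell$* belongs to player $p_\ell$ and is the following pure profile of its opponents. Exactly the members of $C_{\ell-1}$ are up. The oscillator plays $(-1,-1,-1,-1)$ if $\ell\le k+1$, and $(1,1,1,1)$ otherwise. The flag also has a *final key*, in which all rails are down, the guard plays its first down strategy, and the oscillator plays $\omega^*=(1,-1,1,-1)$. We have

$$
\text{any two keys of the same player differ in at least two coordinates.} \tag{6}
$$

To see this, note that $p_1,\dots,p_{k+1}$ are distinct. Two keys of one player therefore either differ in at least two oscillator coordinates or have distinct up sets of equal size.

Put $\beta=1/(4M)$, and define a game $G^0$ by the following payoffs.

- A rail or the flag earns $\frac12$ when down. When up, it earns $\frac12$ against its own keys and $\frac12-\beta$ otherwise.
- The guard earns $\frac12$ from its first down strategy and $\frac12-\frac\beta{10}$ from the others. When up, it earns $\frac12+\frac\beta{10}$ against its key and $\frac12-\beta$ otherwise.
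- While the flag is down, the oscillator's payoffs are those of Section 4.1. While the flag is up, each oscillator player earns $\frac34$ from its component of $\omega^*$ and $\frac14$ from its other action.

Let $\mathcal V$ be the linear space of payoff arrays in which the rails and the flag are indifferent at each of their own keys. For $G\in\mathcal V$, let $G_\delta$ be obtained by adding $\delta$ to the payoff from up at those keys.

PROPOSITION 1: *For almost every $G\in\mathcal V$, the game $G_\delta$ has interdependence index $\delta$ for all sufficiently small $\delta>0$.*

The proof is in Appendix B. Fix such a $G$ whose payoffs are within $\xi=\min\{\beta/100,d_0/4\}$ of those of $G^0$. The game of Theorem 1 is $G_\delta$. For small $\delta$, its payoffs lie in $[0,1]$ and the positive gains from any source sum to at most one. The Smith protocol is therefore well defined.

LEMMA 2: *The game $G_\delta$ is weakly acyclic, with path length at most $B$.*

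PROOF: Let $s^*$ be the profile in which the flag is up and faces its final key. This is a strict equilibrium. From any profile with the flag up, each of the other $2k+5$ players can move to its component of $s^*$ in at most one profitable step.

Now suppose that the flag is down. By (4), the oscillator can reach a profile with $a=a'$ and $b=b'$ in at most two steps. It can then cycle through all four such profiles, taking two steps for each. Move it to $(1,1,-1,-1)$, which occurs in no key, and let every lock player that is up go down.

Move the oscillator to $(-1,-1,-1,-1)$ and raise $p_1,\dots,p_{k+1}$ in turn. Then move it to $(1,1,1,1)$. For $\ell=k+2,\dots,J-1$, raise $p_\ell$ and lower the rail in $C_{\ell-1}\setminus C_\ell$. Lowering this rail is profitable: by (5) it is not $p_{\ell+1}$, so it does not face one of its keys. Finally, raise the flag and proceed to $s^*$. The number of steps is at most $2J+4k+24\le2^{k+3}\le B$. *Q.E.D.*

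### 4.3. Proof of Theorem 1

A *lift* is a switch by one individual from a down strategy to up. Put $\theta=2\delta/\beta=8M\delta$, and take $\delta$ small enough that $(n+1)\theta\le\frac15$.

LEMMA 3: *(i) The gain from a lift in a rail or flag population is never more than $\delta$. If it is positive, then for some key of that player, every opposing population has mass above $1-\theta$ on its component of the key.*

*(ii) If a lift in the guard population is profitable, the guard's key has probability above $4/5$. If that key has probability at most $1/5$, every exit has gain at least $\beta/2$.*

PROOF: Let $\pi$ be the probability that the opponents play one of the player's keys.

In (i), the gain is at most $\delta-(1-\pi)\beta/2$, so it is positive only if $\pi>1-\theta$. Fix an opponent $q$ and condition on the strategies of the remaining opponents. By (6), at most one strategy of $q$ completes a key. Hence $\pi\le\max_ix^q_i$, and every opponent has a strategy with mass above $1-\theta$. The profile of these strategies has probability above $1-n\theta>1-\pi$, so it is a key.

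In (ii), the gain from any lift is at most $\pi\beta/5-9(1-\pi)\beta/10+2\xi\le1.1\,\beta(\pi-0.8)$. Both claims follow. *Q.E.D.*

PROOF OF THEOREM 1: Put

$$
T=\frac{B}{32\lambda\delta}\log\frac1\delta,\qquad H=e^{mT/16}.
$$

Start with all lock populations down and the oscillator at $(1,1,1,1)$. Let $\tau^*$ be the time of the first lift in the flag population. By Lemma 1, the state lies in $U$ up to time $\tau^*$. Before that time, its deviation is at least $d_0-2\xi\ge2\varepsilon_0$. Since $m\ge M/2$, it suffices to show that $P(\tau^*\le H)<\frac12$ for all large $N$.

*Step 1: The order of the lifts.* By Lemma 3, every lift up to time $\tau^*$ takes place near a key. This is not the final key, because the state lies in $U$. Say that the lift has *type* $\ell$ if the key is key $\ell$. The first lift has type 1, and the lift at $\tau^*$ has type $J$.

Consider two consecutive lifts, of types $\ell$ and $\ell'$. At the first, every lock population outside $C^+_\ell$ has up mass below $1/5$. At the second, every population in $C_{\ell'-1}$ has up mass above $4/5$. Up masses cannot rise between lifts, so $C_{\ell'-1}\subseteq C^+_\ell$. By (5), $\ell'\le\ell+1$.

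Suppose that $\tau^*\le H$, and let $\tau_2$ be the time of the last lift of type at most 2 before $\tau^*$. This lift has type 2. For $3\le\ell\le J$, let $\tau_\ell$ be the time of the first lift of type $\ell$ after $\tau_2$. Then $\tau_2<\tau_3<\dots<\tau_J=\tau^*$, and the lift immediately preceding $\tau_\ell$ has type $\ell-1$.

*Step 2: The lifts take time at least $T$.* For a link $e=(p,i,j)$, the mass that has crossed $e$ by time $t$, minus $\int_0^t\alpha_e\,(X^N)^p_i\,\rho_e(X^N)$, is a martingale. Its variance at time $H$ is at most $H/N$. Let $\Omega_N$ be the event that all these martingales remain within $\theta/2$ of zero on $[0,H]$. By Doob's inequality, $P(\Omega_N)\to1$ as $N\to\infty$. We work on $\Omega_N\cap\{\tau^*\le H\}$.

Fix $3\le\ell<J$, and let $y(t)$ be the down mass of the rail $p_\ell$. Since $p_\ell\notin C^+_{\ell-1}$, this mass exceeds $1-\theta$ at the lift preceding $\tau_\ell$. Hence $y(\tau_\ell)\ge\frac12$ for large $N$. Since $p_\ell\in C_\ell$, we have $y(\tau_{\ell+1})<\theta$. Each individual lifts at rate at most $\lambda\delta$, so

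$$
y(t)\le2\theta+\lambda\delta\int_t^{\tau_{\ell+1}}y(t')\,dt'\qquad\text{for }\tau_\ell\le t\le\tau_{\ell+1}.
$$

Grönwall's inequality, applied backward in time, gives $\tau_{\ell+1}-\tau_\ell\ge(\lambda\delta)^{-1}\log(1/(4\theta))$. For small $\delta$ we have $4\theta\le\sqrt\delta$. Since $J-3\ge B/16$, it follows that $\tau^*-\tau_2\ge T$.

*Step 3: The exits must stay closed.* At any time in $[\tau_2,\tau^*)$, the next lift has type at least 3. Therefore the guard and at least one rail have up mass above $1-\theta$ at that time. By Lemma 3(ii), every exit has gain at least $\beta/2$ throughout this interval. No guard lifts during the interval, so a mass of less than $\theta$ crosses the exits. On $\Omega_N$, the total time for which any one exit is open during the interval is thus at most

$$
\frac{2\theta}{(1-\theta)\lambda\beta/2}\le\frac{256M^2\delta}{\lambda}\le\frac T{16},
$$

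provided that $\delta$ is small in terms of $M$.

*Step 4: This is unlikely.* For a single link, the process $(1-\alpha_e(t)/2)\exp\big(\frac t4-\frac34\int_0^t\alpha_e\big)$ is a martingale, since its drift is zero in both states of the link. Thus $E\exp(-\frac34\int_0^t\alpha_e)\le2e^{-t/4}$ from either initial state. The probability that the link is open for a total time of at most $T/16$ in a given interval of length $T/2$ is therefore at most $2e^{-5T/64}$. For small $\delta$, this is at most $e^{-T/16}$.

The interval $[\tau_2,\tau^*]$ contains one of the at most $2H/T$ intervals $[jT/2,(j+1)T/2]\subseteq[0,H]$ with $j$ an integer. The $m$ exits are independent, so

$$
P(\tau^*\le H)\le P(\Omega_N^c)+\frac{2H}Te^{-mT/16}=P(\Omega_N^c)+\frac2T .
$$

This is below $\frac12$ for small $\delta$ and large $N$. *Q.E.D.*

## 5. THE SPEED OF CONVERGENCE

### 5.1. A Matching Upper Bound

Write $\log^+z=\max\{\log z,0\}$, and define

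$$
\Phi=\frac{MB}{\lambda\delta}\log\frac{MB}\delta
+\frac{M^5}{\lambda\delta\max\{\varepsilon,\delta\}}\log\frac M\delta
+\frac{M^3}{\lambda\delta^2}\log^+\frac\delta\varepsilon . \tag{7}
$$

THEOREM 2: *There is an absolute constant $K$ with the following property. Let $G$ be $\delta$-regular and weakly acyclic, with $M$ strategies and path length at most $B$. Let the protocol have response rate $\lambda$, let $0<\varepsilon<1$, and let $N\ge KM^6/(\varepsilon\delta)^2$. From every initial configuration:*

*(i) the expected total time in $[0,\infty)$ at which $d(X^N(t))\ge\varepsilon$ is at most $e^{K\Phi}$;*

*(ii) for every $t\ge e^{K\Phi}$, both $E[d(X^N(t))]$ and the expected average deviation over $[0,t]$ are at most $\varepsilon$.*

*In particular, $\max\{L_\varepsilon,T_\varepsilon\}\le e^{K\Phi}$.*

In a $\delta$-generic game, $M$ and $B$ are at most $|S|\le1+1/\delta$. Each term of (7) is then at most a constant multiple of the corresponding term of (1). Thus Theorem 2 implies AY's bound for every $\varepsilon$. The last term of (7) vanishes when $\delta\le\varepsilon$.

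Let $L^*_\varepsilon$ be the supremum of $L_\varepsilon$ over all protocols with response rate $\lambda$ and all weakly acyclic games with $M$ strategies, path length at most $B$, and interdependence index at least $\delta$.

COROLLARY 1: *Let $\varepsilon\le\varepsilon_0$ and $128\le B\le2^{M/8}$. For all $\delta$ sufficiently small in terms of $M$, $B$, and $\varepsilon$, and for all $\lambda\in(0,1]$, the bounds (2) hold. If also $B\ge M^4/\varepsilon$, then*

$$
\log L^*_\varepsilon=\Theta\Big(\frac{MB}{\lambda\delta}\log\frac1\delta\Big),
$$

*with absolute implied constants. The same statements hold for the pointwise convergence time.*

PROOF: The lower bound is Theorem 1. A game with index at least $\delta$ is $\delta/2$-regular, so Theorem 2 gives the upper bound once $\delta\le\min\{\varepsilon,1/(MB)\}$. *Q.E.D.*

### 5.2. Proof Outline of Theorem 2

The full proof is in Appendix A. Its core is to show that, from any state with deviation at least $\varepsilon$, the process enters the basin of a strict equilibrium within time $K\Phi$ with probability at least $e^{-K\Phi}$. The route has three parts, which account for the terms of (7) in reverse order.

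First, we find a link whose source has mass at least $\mu=\max\{\varepsilon,\delta\}/(16M)$ and whose gain is at least of order $\delta\mu$. This is immediate when $\varepsilon\ge\delta$. Otherwise we use AY's doubling argument.

Second, we move to a nearly pure state. By choosing how much mass crosses the link just found, the shocks can reach any point of a segment of length $\mu$. Regularity implies that some other link between strategies in use has a substantial gain, in one direction or the other, on most of the segment. Emptying the source of that link gives a new segment of reachable states with one strategy fewer in use. The mass of the eliminated strategy plays no role in this step. The danger is that each elimination may halve the segment. We show that, whenever this is about to happen a second time, a new segment of full length is available.

Third, we follow a better reply path. Near a pure profile only $O(M)$ links need to be controlled, and each step takes time $O((\lambda\delta)^{-1}\log(MB/\delta))$.

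Part (i) then follows by counting independent attempts. For part (ii), the process is frozen whenever all links are closed. These pauses add an independent random delay to its later course, so the high deviations cannot be concentrated at any particular date.

## 6. CONCLUSION

Aggregate shocks remove the dependence of the convergence time on the population size. What remains in the worst case is the waiting time for a single long stretch in which the shocks block all harmful switches. The logarithm of that waiting time is the number of links to be blocked, times the number of steps to equilibrium, times the duration of one step.

Two matters are not settled here. For short paths, the two sides of (2) differ by a factor of up to order $M^4/\varepsilon$. Our results also concern the structural parameters at a given precision, and we make no claim that (7) is optimal as $\varepsilon\to0$ in a fixed game.

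## APPENDIX A: PROOF OF THEOREM 2

Assume the hypotheses of Theorem 2, with $N\ge2^{26}M^6/(\varepsilon\delta)^2$. Let $\nu\le M^2$ be the number of links. A configuration is *quiet* if all links are closed. A state is *nearly pure* if it is within $\delta/8$ of a pure profile. Put

$$
\mu=\frac{\max\{\varepsilon,\delta\}}{16M},\qquad\gamma=\frac{\delta\mu}{32M}.
$$

We say that a set of configurations can be reached *at cost $c$* if the process enters it within time $c$ with probability at least $e^{-c}$. By the strong Markov property, the costs of successive stages add. We shall use the bounds $M^2\log(M/\varepsilon)\le\Phi$ and $M^2/(\lambda\delta)\le\Phi$, which follow from (7).

### A.1. Steering the Process

LEMMA 4: *Prescribe values for the links in a set $F$, and let $0<\eta\le1$. From any configuration, with probability at least $\frac12(\eta/4)^{|F|}$, these links have the prescribed values at time $\eta$ and the state has moved by at most $M\eta$.*

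PROOF: Each link has its prescribed value with probability at least $(1-e^{-\eta})/2\ge\eta/4$. Independently, by Markov's inequality, there are at most $2nN\eta\le MN\eta$ revision opportunities with probability at least $\frac12$. *Q.E.D.*

LEMMA 5: *Suppose that the configuration is quiet with state $x$, and that the link $e=(p,i,j)$ has gain at least $g>0$. Let $T>0$, $N^{-1/2}\le\eta\le1$, and*

$$
0<h\le x^p_i\,(1-e^{-\lambda gT})-\eta .
$$

*A quiet configuration with state $x+h'v_e$, for some $h'\ge h$, can be reached at cost $KM^2(T+1)$. At an additional cost of $\log(1/\eta)$, one can also require $h'\le h+3\eta$.*

PROOF: With probability at least $1/(2\nu)$, the first flip occurs within one time unit and opens $e$. With probability $e^{-\nu T/2}$, no flip occurs in the next $T$ units. On this event the other populations are frozen, so the users of $i$ switch independently at a constant rate of at least $\lambda g$. The mass moved in time $T$ has mean at least $h+\eta$ and variance at most $1/(4N)\le\eta^2/4$. By Chebyshev's inequality, it reaches $h$ with probability at least $\frac34$.

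Stop at the first time the mass moved reaches $h$. It is then at most $h+\eta$. With probability at least $1/(2\nu)$, the next flip closes $e$ within one time unit. This proves the first claim.

For the second, the next flip closes $e$ within time $\eta$ with probability at least $\eta/(2\nu)$. Independently, with probability at least $\frac12$, population $p$ has at most $2\eta N$ revision opportunities in that time. *Q.E.D.*

### A.2. Amplifying a Small Gain

This subsection adapts Lemmas 6–8 of AY. Call a strategy *sizeable* if its mass is at least $\mu$. Let $r(x)$ be the largest gain of a link between sizeable strategies, or zero if there is no such link.

LEMMA 6: *Suppose that $\varepsilon<\delta$, that $x$ is not nearly pure, and that $r(x)\le\delta/2$. For every link $e$ and every $h\ge0$ with $x+hv_e\in\chi$,*

$$
r(x+hv_e)\ge\delta h/2-r(x).
$$

PROOF: In each population, transfer the mass of the strategies that are not sizeable to the most used strategy. The resulting state $\bar x$ is within $M\mu=\delta/16$ of $x$. Hence $\bar x$ is not pure, and $\sigma(\bar x)\le r(x)+\delta/8<\delta$. By (R1), at least two populations are mixed at $\bar x$.

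Now (R2) gives a link $f$ between sizeable strategies with $|\partial_eg_f(\bar x)|\ge\delta$, and so $|\partial_eg_f(x)|\ge\delta/2$. This link does not belong to the population of $e$, so its strategies are still sizeable at $x+hv_e$. Apply (3) to $f$ or its reverse. *Q.E.D.*

LEMMA 7: *From any configuration with deviation at least $\varepsilon$, one can reach at cost $K\Phi$ a quiet configuration whose state either is nearly pure or has a link with source mass at least $\mu$ and gain at least $\gamma$.*

PROOF: Apply Lemma 4 to all links, with $\eta=\varepsilon/(4M)$. At cost $K\Phi$, we reach a quiet configuration whose state $x$ has $d(x)\ge\varepsilon/2$. Some link $e=(p,i,j)$ then satisfies

$$
x^p_i\,g_e(x)\ge\frac{\varepsilon}{2M}. \tag{8}
$$

If $\varepsilon\ge\delta$, both factors in (8) are at least $\mu$, and we are done.

Suppose that $\varepsilon<\delta$. We stop as soon as the process is quiet and its state is nearly pure or satisfies $r\ge r^*:=\delta\mu/24$. This suffices because $r^*\ge\gamma$. Put $\eta=\varepsilon/(8M)$ and $r_0=\delta\eta/4$.

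If $r(x)<r_0$, apply the first claim of Lemma 5 to the link in (8), with $g=g_e(x)$, $h=\eta$, and $T=1/\lambda$. Its hypothesis holds because $1-e^{-z}\ge z/2$ on $[0,1]$. By Lemma 6, the new state has $r\ge\delta\eta/2-r_0=r_0$. The cost is $KM^2/\lambda$.

Now suppose that the current value $r$ lies in $[r_0,r^*)$. Apply the first claim of Lemma 5 to a link that attains $r$, with $h=6r/\delta\ge\eta$ and $T=24/(\lambda\delta\mu)$. Here $\lambda rT=4h/\mu\le1$, so $\mu(1-e^{-\lambda rT})\ge2h\ge h+\eta$, as required. By Lemma 6, the new value is at least $3r-r=2r$.

Each doubling costs $KM^3/(\lambda\delta^2)$. Since $r^*/r_0=\delta/(12\varepsilon)$, at most $\log_2(\delta/\varepsilon)$ doublings are needed. *Q.E.D.*

### A.3. Reaching a Nearly Pure State

A *leg* from a state $y$ is a move to $y+\vartheta y^p_iv_e$, where $e=(p,i,j)$, $\vartheta\in[0,1]$, and $g_e(y)\ge\gamma$. When $\vartheta=1$, the move *empties* $e$.

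A *segment* of length $\ell>0$ along $e$ is a set $I=\{y+tv_e:0<t<\ell\}\subseteq\chi$. The same strategies are in use at all of its points. Suppose that $f$ is internal on $I$ and is neither $e$ nor its reverse. Emptying $f$ is a linear map that renames the source of $f$ as its destination, so it sends $v_e$ to $v_{e'}$ for some link $e'$. It therefore maps $I$ onto a segment of the same length with one strategy fewer in use.

LEMMA 8: *Let $I$ be a segment along a link $e$ of population $q$, and suppose that some other population is mixed on $I$. At least one of the following holds.*

*(a) Some internal link $f$, other than $e$ and its reverse, has $g_f\ge\delta/2$ throughout $I$.*

*(b) Some internal link $f$ of a population other than $q$ has source mass at least $1/M$ and $|\partial_eg_f|\ge\delta/4$ on $I$.*

PROOF: Suppose that (a) fails. We first choose a state $z$ on the line containing $I$ at which all internal links of $q$ have gain at most $\delta$. If $q$ uses only the two strategies of $e$, take a point of the line at which $q$ is pure. Otherwise take any $z\in I$. The gains of $q$ are constant along the line, so all its internal links other than $e$ and its reverse have gain below $\delta/2$. Passing through a third strategy in use shows that $|g_e|<\delta$.

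We claim that some internal link $f$ of a population $p\ne q$ has $|\partial_eg_f|\ge\delta/2$. Recall that this slope is constant along the line. If $\sigma(z)\le\delta$, the claim follows from (R2). Otherwise some internal link $f$ of a population $p\ne q$ has $g_f(z)>\delta$. Since (a) fails, $g_f(z+tv_e)<\delta/2$ at some point of $I$, where $|t|\le1$. The claim then follows from (3).

Write $f=(p,i,j)$, and let $l$ be the most used strategy of $p$. Since $u^p_j-u^p_i=(u^p_j-u^p_l)-(u^p_i-u^p_l)$, an internal link from $l$ to $i$ or to $j$ has slope at least $\delta/4$ in absolute value. Its source has mass at least $1/M$. *Q.E.D.*

LEMMA 9: *Suppose that at $x$ some link $e$ has source mass at least $\mu$ and gain at least $\gamma$. Then a sequence of at most $2M$ legs leads from $x$ to a pure profile.*

PROOF: We construct segments $I_1,I_2,\dots$ such that every point of $I_j$ is reached from $x$ by $j$ legs. Begin with $I_1=\{x+tv_e:0<t<\mu\}$.

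Let $I$ be the current segment and $\ell$ its length. Stop if only one population is mixed on $I$. Otherwise apply Lemma 8. In case (b), put

$$
I^+=\{y\in I:g_f(y)>\gamma\},\qquad I^-=\{y\in I:g_f(y)<-\gamma\}.
$$

Each of these sets is a segment or empty. Their lengths sum to at least $\ell-w$, where $w=8\gamma/\delta=\mu/(4M)$. Obtain the next segment by the first applicable rule.

1. In case (a), empty $f$ on $I$. The length is unchanged.
2. If $I^+$ is empty, empty the reverse of $f$ on $I^-$. The new length is at least $\ell-w$.
3. If this rule has not been used since the last renewal (or since the start, if there has been none), take the longer of $I^+$ and $I^-$. Empty $f$ on $I^+$, or its reverse on $I^-$, accordingly. The new length is at least $\ell/2-w$.
4. Otherwise *renew*: choose $y\in I^+$ and take the segment $\{y+tv_f:0<t<\mu\}$. This is possible because the source of $f$ has mass at least $1/M\ge\mu$. The strategies in use are unchanged.

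Rules 1–3 each remove one strategy from use, so together they are applied fewer than $M$ times. Between renewals the length is halved at most once. Hence the length always exceeds $\mu/2-Mw=\mu/4\ge w$, and all the rules are well defined. Every renewal is preceded by its own application of rule 3, so the construction stops.

Take any point of the last segment. Only one population is mixed there. By (R1), its other strategies in use can be emptied one at a time into the best strategy in use, with gains of at least $\delta$. In all, there are one initial leg, at most $M-n$ removals, and at most $M-n$ renewals. *Q.E.D.*

LEMMA 10: *From a quiet configuration whose state $x$ satisfies the hypothesis of Lemma 9, a nearly pure state can be reached at cost $K\Phi$.*

PROOF: Let $x=y_0,y_1,\dots$ be the states given by Lemma 9. Put

$$
\eta=\frac\gamma{16M}=\frac{\delta\max\{\varepsilon,\delta\}}{2^{13}M^3},\qquad T=\frac2{\lambda\gamma}\log\frac1\eta .
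$$

Then $\eta\ge N^{-1/2}$. We steer the process so that, after leg $j$, it is quiet and within $2j\eta$ of $y_j$. Note that $2j\eta\le\gamma/4$.

Suppose that this holds at the state $x'$, and that the next leg moves a fraction $\vartheta$ of the source of $e$. Then $g_e(x')\ge\gamma/2$. Let $h_0$ be $\vartheta$ times the source mass at $x'$. Moving a fixed fraction of a source does not increase distances, so $x'+h_0v_e$ is within $2j\eta$ of $y_{j+1}$.

If $h_0\le2\eta$, do nothing. Otherwise apply the second claim of Lemma 5 with $g=\gamma/2$ and $h=h_0-2\eta$. Its hypothesis holds because $e^{-\lambda gT}=\eta$. In either case the mass moved is within $2\eta$ of $h_0$, which completes the induction.

The final state is within $\gamma/4\le\delta/8$ of a pure profile. Since $\log(1/\eta)\le K\log(M/\delta)$, the total cost is at most

$$
K\frac{M^3}{\lambda\gamma}\log\frac M\delta\le K\frac{M^5}{\lambda\delta\max\{\varepsilon,\delta\}}\log\frac M\delta\le K\Phi .
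$$

*Q.E.D.*

### A.4. Following a Better Reply Path

Let $Q$ be the set of states within $\delta/4$ of a pure Nash equilibrium.

LEMMA 11: *From any configuration with a nearly pure state, $Q$ can be reached at cost $KMB(\lambda\delta)^{-1}\log(MB/\delta)$.*

PROOF: Take a better reply path of at most $B$ steps from the nearby pure profile to an equilibrium. Put $\eta=\delta/(16MB)$ and $T=2(\lambda\delta)^{-1}\log(1/\eta)$. We show that each step can be followed while adding at most $2M\eta$ to the distance from the current profile of the path. That distance then never exceeds $\delta/8+2MB\eta=\delta/4$ at the end of a step.

Consider a step from $s$ to $s'$ along $e=(p,i,j)$. Let $F$ be the set of links whose source is played in $s$ or in $s'$, so that $|F|\le2M$. Use Lemma 4 to open $e$ and close the rest of $F$. This adds at most $M\eta$ to the distance from $s$, which is then still at most $\delta/4$. With probability at least $e^{-MT}$, no link of $F$ flips in the next $T$ units. Condition on any such realization of the shocks.

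During this period, nobody outside population $p$ leaves $s$. Hence $g_e\ge\delta-2(\delta/4)=\delta/2$ throughout. Each individual who plays $i$ at the start of the period switches to $j$ at rate at least $\lambda\delta/2$, can go nowhere else, and then stays at $j$. The expected mass of those who have not switched by the end is at most $\eta$. With probability at least $\frac12$, this mass is at most $2\eta$.

Anyone who is not playing $s'$ at the end is one of these individuals or was not playing $s$ at the start of the period. The distance has therefore increased by at most $M\eta+2\eta\le2M\eta$. The cost of the step is at most $KM(T+\log(1/\eta))$. *Q.E.D.*

LEMMA 12: *From any configuration with state in $Q$, we have $E\int_0^\infty d(X^N(t))\,dt\le8^{M+1}/(\lambda\delta)$.*

PROOF: Let $s^*$ be the nearby equilibrium. By (R1), within distance $\delta/4$ of $s^*$, each component of $s^*$ beats every alternative by at least $\delta/2$. Thus nobody leaves $s^*$, the distance $|X^N(t)-s^*|$ is nonincreasing, and $d(X^N(t))\le|X^N(t)-s^*|$.

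There are fewer than $M$ links into $s^*$. From any configuration, they are all open throughout the time interval $[1,2]$ with probability at least $8^{-M}$. In that event, each individual not playing $s^*$ joins it with probability at least $1-e^{-\lambda\delta/2}\ge\lambda\delta/4$. The expected distance is therefore multiplied by at most $1-8^{-M}\lambda\delta/4$ in every two time units. Summing the geometric series proves the lemma. *Q.E.D.*

### A.5. Completion of the Proof

PROOF OF THEOREM 2: Call a time *bad* if the deviation is at least $\varepsilon$. By Lemmas 7, 10, and 11, from any bad time the set $Q$ can be reached at cost $c=K\Phi$.

As in AY, we cover the bad times by attempts of length $c$. The first attempt begins at the first bad time, and each later one begins at the first bad time after its predecessor ends. The expected number of attempts begun before the process enters $Q$ is at most $e^c$. By Lemma 12, the expected total bad time is at most

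$$
W:=ce^c+\frac{8^{M+1}}{\lambda\delta\varepsilon}\le e^{K\Phi}.
$$

This proves (i). It also shows that the expected average deviation over $[0,t]$ is at most $2\varepsilon$ when $t\ge W/\varepsilon$.

For the pointwise bound, construct the chain of configurations from its jump chain and its holding times. Every quiet configuration has total jump rate $\nu/2$, whatever the state. Fix $k\ge2$. Let $Z$ be the total length of the first $k$ quiet spells, and let $\tau$ be the time at which the $k$th spell ends.

The variable $Z$ has a gamma distribution with shape $k$ and rate $\nu/2$. It is independent of the jump chain and of all other holding times, and hence of the pair $(\tau-Z,\;X^N(\tau+\cdot))$. By Stirling's formula, its density is at most $\nu/\sqrt k$. Conditioning on that pair and integrating over $Z$ gives

$$
P(t\text{ is bad},\ \tau\le t)\le\frac\nu{\sqrt k}\,E\int_0^\infty\mathbf 1\{d(X^N(\tau+t'))\ge\varepsilon\}\,dt'\le\frac{\nu W}{\sqrt k}.
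$$

From any configuration, the process is quiet one time unit later with probability at least $4^{-\nu}$. Hence $E\tau\le k(4^\nu+1)$, and

$$
E[d(X^N(t))]\le\varepsilon+\frac{\nu W}{\sqrt k}+\frac{k(4^\nu+1)}t .
$$

Take $k=\lceil(\nu W/\varepsilon)^2\rceil$. The right side is at most $3\varepsilon$ for all $t\ge k(4^\nu+1)/\varepsilon$, and this threshold is at most $e^{K\Phi}$.

Finally, replace $\varepsilon$ by $\varepsilon/3$. This changes the population threshold by a constant factor. It also changes $\Phi$ by at most a constant factor, because any increase in the third term of (7) occurs when $\varepsilon<3\delta$ and is then absorbed by the second term. This proves (ii). *Q.E.D.*

## APPENDIX B: PROOF OF PROPOSITION 1

The space $\mathcal V$ is a null set of games, so AY's genericity result does not apply to it. We use a dimension count within $\mathcal V$. Note that a player's payoffs against any profile that is not one of its keys are unconstrained in $\mathcal V$.

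LEMMA 13: *Almost every $G\in\mathcal V$ has the following property. Let $e$ and $f$ be links of distinct populations $q$ and $p$, respectively. Then $\partial_eg_f(x)\ne0$ in each of these cases:*

*(i) every population other than $p$ and $q$ is pure at $x$;*

*(ii) $\sigma(x)=0$, and both $p$ and some population other than $p$ and $q$ are mixed at $x$.*

PROOF: In case (i), the slope is one of finitely many linear functionals of the payoffs. It involves two profiles of the opponents of $p$ that differ in one coordinate. By (6), one of them is not a key. The functional is therefore nonzero on $\mathcal V$, and its kernel is a null set.

For case (ii), fix $e$, $f$, and the support of $x$. Then $x$ ranges over an open face of $\chi$, of some dimension $D$. For each $x$, the condition $\sigma(x)=0$ consists of $D$ linear equations in the payoffs: in each population, every other strategy in use earns the same as a fixed strategy in use. The condition $\partial_eg_f(x)=0$ is one more. We claim that these $D+1$ functionals are linearly independent on $\mathcal V$.

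The constraints that define $\mathcal V$ do not link the payoffs of different players, so we may consider one mixed population $r$ at a time. Take a linear combination of its functionals that vanishes on $\mathcal V$. For each $i\in S^r$, the coefficients on the payoffs $u^r(i,\cdot)$ form the array

$$
c_i\bigotimes_{r'\ne r}x^{r'}\quad\text{if }r\ne p,
\qquad
(c_ix^q+c_i'v_e)\otimes\bigotimes_{r'\ne p,q}x^{r'}\quad\text{if }r=p,
$$

for some scalars $c_i$ and $c_i'$. This array must be supported on the keys of $r$. In both cases, one of its factors is the distribution of a mixed population. If the array were nonzero, its support would contain two profiles that differ in exactly one coordinate, contrary to (6). Thus the array is zero. The vectors $x^q$ and $v_e$ are linearly independent, since their coordinates sum to one and zero. Hence all $c_i$ and $c'_i$ vanish, and the combination is trivial.

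The pairs $(x,G)$ that satisfy the $D+1$ equations therefore form a smooth manifold of dimension $\dim\mathcal V-1$. Its projection to $\mathcal V$ is a null set. There are finitely many choices of $e$, $f$, and the support. *Q.E.D.*

PROOF OF PROPOSITION 1: Take $G\in\mathcal V$ that satisfies Lemma 13 and has no ties among any one player's payoffs other than those defining $\mathcal V$. Almost every $G\in\mathcal V$ qualifies.

We first show that $G$ satisfies (G2) for some $\delta_1>0$. Suppose that (G2) fails for $\delta=1/j$ at a state $x_j$, for every $j$. Pass to a subsequence along which $x_j\to x$, and along which the support of $x_j$, the population $q$, and the links witnessing the failure are constant. Since $\tilde d(x_j)\to0$, no strategy in use at $x$ earns more than its population's average, so $\sigma(x)=0$. Moreover, for every $p\ne q$ there is a link $e_p$ of $q$ such that $\partial_{e_p}g_f(x)=0$ for all links $f$ of $p$ that are internal at the $x_j$.

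If some population other than $q$ is mixed at $x$, let $p$ be such a population. Otherwise let $p\ne q$ be a population that is mixed at the $x_j$. Either way, one of the two cases of Lemma 13 applies to $e_p$ and a link $f$ of $p$ that is internal at the $x_j$. This is a contradiction.

Passing from $G$ to $G_\delta$ changes $\tilde d$ by at most $\delta$ and each slope by at most $2\delta$. Hence $G_\delta$ satisfies (G2) with parameter $\delta$ whenever $\delta\le\delta_1/3$. For small $\delta$, the previously tied payoffs differ by exactly $\delta$, and all other pairs of a player's payoffs differ by more. Thus (G1) holds with parameter $\delta$ and with no larger one. The index of $G_\delta$ is therefore $\delta$. *Q.E.D.*
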